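# On Lipschitz Selections of ε-Subdifferential Mappings in a Banach Space with No Equivalent 2-Smooth Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Section 1 recalls that the ε-subdifferential of a Lipschitz convex function is a Lipschitz multifunction, and asks when one ε-subgradient can be chosen in a Lipschitz way. In Banach lattices and UMD spaces this is possible for all such functions exactly when they can be smoothed, that is, uniformly approximated by functions with Lipschitz gradient.

Section 2 replaces smoothing by regularization with a monotone mapping which need not be a gradient. For reflexive spaces it gives a criterion for the existence of cocoercive selections.

Section 3 constructs norms in dimension $d=2^{n+1}-2$ for which every convex 1-Lipschitz function has a selection with Lipschitz constant $O((\log\log d)^5/\varepsilon)$. Smoothing of the norm itself needs a constant of order at least $(\log d)/\varepsilon$.

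Section 4 contains the principal result. For every $\rho>1$ there is a separable reflexive space in which every convex $G$-Lipschitz function has a monotone selection with constant $\rho G^2/(4\varepsilon)$. This is $\rho$ times the best constant on the real line. Nevertheless the norm cannot be smoothed, and no Lipschitz selection of its ε-subdifferential is a gradient.

Section 5 shows that Lipschitz convex stochastic programs on the dual unit ball of this space can be solved from $N$ samples with expected error $O(N^{-1/2})$, although no online method has regret $O(N^{1/2})$.

## 1. INTRODUCTION

Let $X$ be a real Banach space with dual $X^*$. The ε-subdifferential of a convex function $f$ is the set

$$\partial_\varepsilon f(x)=\{u\in X^*:\ f(y)\ge f(x)+\langle u,y-x\rangle-\varepsilon\ \text{ for all } y\}.$$

E.A. Nurminski [1] proved that in a Euclidean space this multifunction is Lipschitz continuous on compact sets, with a constant of order $1/\varepsilon$. He used this to justify the averaging of ε-subgradients in minmax problems. J.-B. Hiriart-Urruty [2] extended the estimate to Banach spaces; see also [3]. For a $G$-Lipschitz function the constant is of order $G^2/\varepsilon$, whatever the norm.

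An algorithm, however, receives one vector and not a set. If

$$f(x)=\max_{u\in U}\{\langle u,x\rangle-\Phi(u)\},\tag{1}$$

where $U$ is convex and weak\* compact and $\Phi$ is convex and weak\* lower semicontinuous, then $\partial_\varepsilon f(x)$ is the set of ε-solutions of the internal problem. It is natural to ask whether this problem can be solved to a fixed accuracy by a rule

$$u(x)\in\partial_\varepsilon f(x),\qquad \|u(x)-u(x')\|_*\le L\|x-x'\|.\tag{2}$$

General selection theorems do not settle this. The Steiner point loses a factor depending on the dimension, and it has no uniformly continuous substitute in infinite dimensions [4].

The standard way to obtain (2) is the smoothing of J.-J. Moreau [5] and Yu. Nesterov [6]. One adds a strongly convex function to $\Phi$, and $u(x)$ becomes the gradient of an approximation of $f$. This works for all Lipschitz convex functions if $X$ has an equivalent *2-smooth* norm, that is, one satisfying

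$$\|x+h\|^2+\|x-h\|^2\le 2\|x\|^2+2C\|h\|^2.\tag{3}$$

G. Pisier [7] characterized these spaces by a martingale inequality. The same inequality governs online convex optimization and mirror descent [8].

In the classical spaces nothing more is possible. Suppose that (2) holds for $f=\|\cdot\|$, and let $x=\sum r_ix_i$ with independent random signs $r_i$. Then

$$E\|x\|-\varepsilon\le E\langle u(x),x\rangle=\sum_iE\,r_i\langle u(x),x_i\rangle\le L\sum_i\|x_i\|^2 .$$

After scaling this says that $X$ has type 2. A Banach lattice or a UMD space of type 2 has an equivalent 2-smooth norm [9, Section 1.f], [10]. One may therefore expect that a space admits Lipschitz selections only when it admits smoothing.

We show that this is false. Spaces of type 2 with no equivalent 2-smooth norm have long been known, notably those of R.C. James [11] and of G. Pisier and Q. Xu [12], and our norms are modelled on theirs. The new element is a strongly monotone mapping, not a gradient, which takes the place of the missing strongly convex function. The closest result known to us is due to Y. Dagan and V. Feldman [13]. They give stable predictors for every binary class of finite VC dimension, including classes which cannot be learned online. Their rule is stable under the replacement of one sample point for a given class. Here the rule must be Lipschitz in the norm of the space, and must exist for every Lipschitz convex function.

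## 2. COCOERCIVE SELECTIONS OF THE ε-SUBDIFFERENTIAL MAPPING

We call $g:X\to X^*$ *cocoercive with constant* $\alpha$ if

$$\|g(x)-g(x')\|_*^2\le\alpha\,\langle g(x)-g(x'),x-x'\rangle\quad\text{for all }x,x'.$$

Such a mapping is monotone and $\alpha$-Lipschitz. By Cauchy's inequality the constants add when the mappings are added. A cocoercive mapping $J$ with constant $\kappa$ will be called *norming* if

$$J(0)=0,\qquad \langle J(x),x\rangle\ge\|x\|^2 .$$

In a Hilbert space the identity is norming with $\kappa=1$.

Regularization by a monotone mapping goes back to F.E. Browder [14]. We use the following classical fact [14,15]: in a reflexive space, the sum of a continuous monotone mapping defined everywhere and the subdifferential of a continuous convex function is onto if it is coercive.

**Theorem 1.** *Let $X$ be reflexive and have a norming mapping with constant $\kappa$. Then for every convex $G$-Lipschitz function $f$ on $X$ and every $\varepsilon>0$ the mapping $\partial_\varepsilon f$ has a cocoercive selection with constant $\kappa G^2/(4\varepsilon)$.*

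Proof: Put $\lambda=G^2/(4\varepsilon)$. The mapping $v\mapsto\lambda J(v)-\partial f(x-v)$ is coercive, so there is $v$ such that

$$u=\lambda J(v)\in\partial f(x-v).\tag{4}$$

Since

$$f(x)-f(x-v)-\langle u,v\rangle\le G\|v\|-\lambda\|v\|^2\le\varepsilon ,$$

we have $u\in\partial_\varepsilon f(x)$. If $u',v'$ correspond to $x'$, the monotonicity of $\partial f$ gives

$$\|u-u'\|_*^2\le\lambda\kappa\langle u-u',v-v'\rangle\le\lambda\kappa\langle u-u',x-x'\rangle .$$

In particular $u$ is determined by $x$, and the theorem is proved.

The factor $G^2/(4\varepsilon)$ is needed already for $f(x)=G|x|$ on the line. Indeed, every selection satisfies $u(2\varepsilon/G)\ge G/2$ and $u(-2\varepsilon/G)\le-G/2$.

The next two lemmas serve to construct norming mappings.

**Lemma 1.** *Let $g$ be cocoercive with constant $\alpha$, let $p$ be a norm on $X$, and suppose that for some $\beta>0$ and all $x$*

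$$\langle g(x)-g(-x),x\rangle\ge p(x)-\beta .$$

*Then there is a cocoercive mapping $J$ with constant $16\alpha\beta$ such that $J(0)=0$ and $\langle J(x),x\rangle\ge p(x)^2$.*

Proof: The mapping $\bar g(x)=g(x)-g(-x)$ is cocoercive with constant $2\alpha$ and vanishes at $0$. By continuity each $x\ne0$ can be written as $x=tv$ with $t>0$ and $\langle\bar g(v),v\rangle=\beta$. Fix such a representation and put $q=\bar g(v)$ and $J(x)=4\beta tq$. For $x=0$ take $t=0$. As $p(v)\le2\beta$,

$$\langle J(x),x\rangle=4\beta^2t^2\ge p(x)^2 .$$

For two points with $t\ge t'$ we have the identity

$$\langle tq-t'q',x-x'\rangle=\beta(t-t')^2+tt'\langle q-q',v-v'\rangle .$$

Also $\|q\|_*^2\le2\alpha\beta$. Hence

$$\|tq-t'q'\|_*^2\le2(t-t')^2\|q\|_*^2+2tt'\|q-q'\|_*^2\le4\alpha\langle tq-t'q',x-x'\rangle ,$$

which proves the lemma.

**Lemma 2.** *Let $D$ be a nonempty compact convex set in a locally convex space, and let $\pi$ be a linear map of this space into $X^*$, continuous for the weak\* topology. Suppose that continuous linear functionals $A(z)$, $z\in D$, satisfy*

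$$\|\pi z-\pi z'\|_*^2\le\alpha\langle A(z)-A(z'),z-z'\rangle,\qquad \langle A(z),z'-z\rangle\le\beta\tag{5}$$

*for all $z,z'\in D$. Then there is a cocoercive mapping $g$ with constant $\alpha$ such that*

$$\langle g(x),x\rangle\ge\max_{z\in D}\langle\pi z,x\rangle-\beta .$$

Proof: For each $x$ there is $z\in D$ with

$$\langle\pi(\zeta-z),x\rangle\le\langle A(\zeta),\zeta-z\rangle\quad\text{for all }\zeta\in D.\tag{6}$$

This is the lemma of Minty, Debrunner and Flor [16], which needs no continuity of $A$. We recall the argument. For finitely many points $\zeta_i$, the numbers

$$a_{ij}=\langle A(\zeta_i),\zeta_i-\zeta_j\rangle-\langle\pi(\zeta_i-\zeta_j),x\rangle$$

satisfy $a_{ij}+a_{ji}\ge0$. By the minimax theorem there is a probability vector $(c_j)$ with $\sum_ja_{ij}c_j\ge0$ for all $i$. Then $z=\sum c_j\zeta_j$ satisfies (6) at these points, and compactness gives (6) in full.

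Put $g(x)=\pi z$. For $z'\in D$ let $z(r)=z+r(z'-z)$. From (6), for $0<r<1$,

$$\langle\pi(z'-z),x\rangle\le\langle A(z(r)),z'-z\rangle\le\frac{\beta}{1-r}.$$

If $z'$ is the point corresponding to $x'$, then for $r<1/2$ we also get

$$\langle\pi(z'-z),x'-x\rangle\ge\langle A(z(1-r))-A(z(r)),z'-z\rangle\ge\frac{1-2r}{\alpha}\|\pi(z'-z)\|_*^2 .$$

Both assertions follow as $r\to0$.

We can now describe the reflexive spaces in which cocoercive selections exist.

**Theorem 2.** *For a reflexive space $X$ the following are equivalent.*

*(i) For every Lipschitz convex $f$ and every $\varepsilon>0$, the mapping $\partial_\varepsilon f$ has a cocoercive selection.*

*(ii) This holds for $f=\|\cdot\|$ and one $\varepsilon>0$.*

*(iii) $X$ has a norming mapping.*

*(iv) There is $C$ such that, for all finite families $u_i$ in the unit ball $B_*$ of $X^*$ and all weights $c_{ij}=c_{ji}\ge0$,*

$$\sum_{i<j}c_{ij}\|u_i-u_j\|_*^2\le C\sum_i\Big\|\sum_jc_{ij}(u_i-u_j)\Big\|_* .$$

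Proof: Clearly (i) implies (ii). A selection in (ii) satisfies $\langle g(x),x\rangle\ge\|x\|-\varepsilon$, so Lemma 1 gives (iii). Theorem 1 leads from (iii) to (i). For the last condition we use the identity

$$\sum_{i<j}c_{ij}\langle u_i-u_j,x_i-x_j\rangle=\sum_i\Big\langle\sum_jc_{ij}(u_i-u_j),x_i\Big\rangle .\tag{7}$$

A norming mapping is onto, and $J(x_i)=u_i$ implies $\|x_i\|\le1$. Thus (7) gives (iv) with $C=\kappa$.

Conversely, assume (iv) and fix finitely many $u_i\in B_*$. The maximum of (7) over $x_i$ in the unit ball $B$ is the sum on the right of (iv). As $B$ is weakly compact, the minimax theorem gives points $x_i\in B$ with

$$\|u_i-u_j\|_*^2\le C\langle u_i-u_j,x_i-x_j\rangle\quad\text{for all }i,j.$$

By Tychonoff's theorem there is a mapping $A:B_*\to B$ which has this property for all pairs. Lemma 2 with $D=B_*$, $\alpha=C$, $\beta=2$, followed by Lemma 1, gives (iii).

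*Remark:* We do not know whether the existence of Lipschitz selections, not assumed cocoercive, implies these conditions.

## 3. MONOTONE MAPPINGS ON FLOWS IN A TREE

Fix $n\ge2$ and put

$$\Lambda=1+\log n,\qquad\sigma=\frac1n,\qquad\delta=\frac1{4\Lambda},\qquad\gamma=\frac12+\delta .$$

Let $T$ be the set of binary words of length $1,\dots,n$, and let $T_0$ be $T$ together with the empty word. The children of $w$ are $w0$ and $w1$. An *end* of a set $E\subset T_0$ is an element of $E$ with no child in $E$. We denote the number of ends by $e(E)$.

Let $X_n$ be the space $\mathbb R^T$, of dimension $2^{n+1}-2$, with the norm

$$\|x\|=\max\Big\{|x|,\ \max_{\emptyset\ne E\subset T}\frac{|x(E)|}{e(E)^\gamma}\Big\},\qquad x(E)=\sum_{w\in E}x_w .\tag{8}$$

Here $|x|$ is the Euclidean norm. The second term is a relative of the James tree norm [17] and of the variation norms in [12].

To apply Lemma 2 we represent sets with few ends by flows. A *flow* is a triple $z=(y,s,t)$ with $y\in\mathbb R^T$ and $s,t\in\mathbb R^{T_0}$ such that

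$$m_w:=y_w+s_w=y_{w0}+y_{w1}+t_w,\qquad w\in T_0,\tag{9}$$

where $y_w=0$ for $w\notin T$. Thus $y_w$ arrives from the parent, $s_w$ is a source, and $t_w$ is a sink. Summing (9) gives $\sum s_w=\sum t_w$.

For $k\ge1$ let $D_k$ be the polytope of nonnegative flows with all $m_w\le2$ and $\sum t_w\le k$. Put $\pi z=y$. If $e(E)\le k$, then the indicator $1_E$ belongs to $\pi D_k$. Indeed, take $m_w=\max(y_w,y_{w0}+y_{w1})$; then $t$ is the indicator of the ends of $E$.

For $z\in D_k$ let $\tau_w$ be the sum of $t$ over $w$ and its descendants. Induction from the leaves gives $y_w\le m_w\le\tau_w$. Hence

$$\sum_wy_w\le nk,\qquad\sum_wm_w\le(n+1)k.\tag{10}$$

At each $w\in T_0$ we consider three concave functions of the flow,

$$b_w^1=s_w,\qquad b_w^2=t_w,\qquad b_w^3=\min(y_{w0},y_{w1}),$$

and put $\varphi_w^i=(1-\sigma)b_w^i+\sigma m_w$. On $D_k$ we have $\sigma m_w\le\varphi_w^i\le m_w$.

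If $\dot z$ is any flow, a dot will denote the increment in the direction $\dot z$. By $\dot b_w^3$ we mean the value of $\dot y$ at the child which attains the minimum for $z$, taking $w0$ in case of a tie. Define

$$\langle A(z),\dot z\rangle=\sum_{w\in T_0}\sum_{i=1}^3\Big[\varphi\,\dot m+(m\dot\varphi-\varphi\dot m)\log\frac{\varphi}{m}\Big]+\sum_{w\in T}\min(y_w,\sigma)\,\dot y_w .\tag{11}$$

In the bracket $m=m_w$ and $\varphi=\varphi_w^i$, and the bracket is zero if $m=0$. The expression $m\dot\varphi-\varphi\dot m$ is a rotation in the plane of $(m,\varphi)$. It is constant along straight lines in that plane, so the large logarithm multiplying it will disappear on differentiation.

**Lemma 3.** *For $z,z'\in D_k$ we have $\langle A(z),z'-z\rangle\le19\Lambda^2k$.*

Proof: For $\dot z=z$ each bracket equals $\varphi m$, so $\langle A(z),z\rangle\ge0$. For $\dot z=z'$ we have $\dot\varphi\ge0$, so each bracket is at most $\Lambda\varphi m'$. By (10) the last sum in (11) is then at most $k$.

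For $r>0$ the set $\{w:\tau_w>r\}$ is closed under taking ancestors. Its ends have disjoint sets of descendants, so there are at most $k/r$ of them. If $b_w^3>r$, both children of $w$ lie in this set. A tree has fewer branching vertices than ends, so there are at most $k/r$ such $w$. As $b_w^3\le1$,

$$\sum_w(b_w^3-\sigma)_+\le\int_\sigma^1\frac kr\,dr=k\log n .$$

Using $m_w\le2$, $m'_w\le2$ and (10), we obtain

$$\sum_{w,i}\varphi_w^im'_w\le\sum_w(s_w+t_w+b_w^3+3\sigma m_w)\,m'_w\le4k+2k\log n+7\sigma(n+1)k\le18\Lambda k .$$

This proves the lemma.

**Lemma 4.** *For $z,z'\in D_k$,*

$$\|\pi z-\pi z'\|_*^2\le45^2\Lambda k^{2\delta}\,\langle A(z)-A(z'),z-z'\rangle .$$

Proof: Put $\dot z=z'-z$, $h=\pi\dot z$ and

$$\psi(r)=\langle A(z+r\dot z),\dot z\rangle,\qquad0\le r\le1 .$$

It is enough to show that $\psi$ is nondecreasing and that $\|h\|_*^2\le45^2\Lambda k^{2\delta}\psi'(r)$ for all but finitely many $r$.

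Consider one bracket in (11). If $m_w$ vanishes at an interior point of the segment, then all quantities in (9) vanish on the whole segment, and the estimates below are trivial for this $w$. Otherwise put $\theta=\varphi/m\in[\sigma,1]$. Where $\dot\varphi$ is locally constant, the derivative of the bracket is

$$q=\dot\varphi\dot m+\frac{(m\dot\varphi-\varphi\dot m)^2}{m\varphi}=\frac{\dot\varphi^2}{\theta}+\theta\dot m^2-\dot\varphi\dot m\ \ge\ \frac12\Big(\frac{\dot\varphi^2}{\theta}+\theta\dot m^2\Big).\tag{12}$$

The number $\dot\varphi$ is a supergradient of a concave piecewise linear function of $r$, so it can only jump downwards. Its coefficient $m\log\theta$ is continuous and nonpositive, and the remaining terms are continuous. Hence the bracket can only jump upwards, also at $r=0$ and $r=1$. The last sum in (11) is nondecreasing as well, and therefore so is $\psi$.

Fix $r$ at which all terms are differentiable. Let $q_w$ be the sum of the three derivatives (12) at $w$. Then

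$$Q:=\psi'(r)=\sum_wq_w+\sum_{w:\ y_w(r)<\sigma}h_w^2 .\tag{13}$$

From (12) we have $|\dot\varphi\dot m|\le q$ and $\dot\varphi^2+\sigma\dot m^2\le2q$. Since $|\dot b|\le2(|\dot\varphi|+\sigma|\dot m|)$, it follows that $|\dot b\,\dot m|\le6q$ and $\dot b^2\le16q$. Thus $B_w=\sum_i|\dot b_w^i|$ satisfies

$$B_w|\dot m_w|\le6q_w,\qquad B_w^2\le48q_w .$$

Let $w'$ be the child of $w$ which is not used in $\dot b_w^3$. By (9),

$$h_w=\dot m_w-\dot b_w^1,\qquad h_{w'}=\dot m_w-\dot b_w^2-\dot b_w^3 ,$$

where $h_{w'}=0$ if $w$ is a leaf. Consequently

$$|h_w-h_{w'}|\,(|h_w|+|h_{w'}|)\le B_w(2|\dot m_w|+B_w)\le60q_w .\tag{14}$$

This estimate controls the ends of the level sets of $h$. For $a>0$ put

$$N(a)=e(\{h>a\})+e(\{h<-a\}).$$

If $w$ is an end of the first set, then $a$ lies between $h_{w'}$ and $h_w$. If it is an end of the second, the same is true of $-a$. Hence by (14)

$$\int_0^\infty aN(a)\,da\le\sum_w\Big|\int_{h_{w'}}^{h_w}|a|\,da\Big|\le30Q .\tag{15}$$

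If $Q=0$, then $h=0$. Otherwise let $a_0=(Q/(n^2k))^{1/2}$, and let $h^0$ be $h$ truncated to $[-a_0,a_0]$ in each coordinate. By (10) at most $n^2k$ words have $y_w(r)\ge\sigma$. Together with (13) this gives

$$\|h^0\|_*^2\le|h^0|^2\le n^2ka_0^2+Q=2Q .$$

The remainder is

$$h-h^0=\int_{a_0}^\infty\big(1_{\{h>a\}}-1_{\{h<-a\}}\big)\,da ,$$

and $\|1_E\|_*\le e(E)^\gamma$ by (8). By Hölder's inequality and (15),

$$\begin{aligned}\|h-h^0\|_*&\le2\int_{a_0}^\infty N(a)^\gamma\,da\le2(30Q)^\gamma\Big(\int_{a_0}^\infty a^{-\gamma/(1-\gamma)}\,da\Big)^{1-\gamma}\\&=2\cdot30^\gamma\Big(\frac{1-\gamma}{2\delta}\Big)^{1-\gamma}n^{2\delta}k^\delta Q^{1/2}\ \le\ 43\,k^\delta(\Lambda Q)^{1/2}.\end{aligned}$$

Here we used $\gamma\le3/4$, $(1-\gamma)/(2\delta)\le\Lambda$ and $n^{2\delta}\le\exp(1/2)$. Adding the two estimates completes the proof.

We turn to lower bounds for smoothing. By an *ε-smoothing of a norm with constant $L$* we mean a function $F$, not necessarily convex, which has an $L$-Lipschitz gradient on the ball $\|x\|\le16\varepsilon$ and satisfies throughout this ball one of the conditions

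$$\big|F(x)-\|x\|\big|\le\varepsilon\qquad\text{or}\qquad\nabla F(x)\in\partial_\varepsilon\|\cdot\|(x).$$

The bounds come from the usual martingale argument [7]. Choose a word of length $n$ uniformly at random. Let $d_j\in\mathbb R^T$ equal $1$ at its prefix of length $j$, $-1$ at the sibling of this prefix, and $0$ elsewhere. Then $M_j=d_1+\dots+d_j$ is a martingale. For a norm invariant under the automorphisms of the tree, the numbers $\|d_j\|$ and $\|M_j\|$ are not random.

**Lemma 5.** *For an invariant norm on $\mathbb R^T$, the constant of every ε-smoothing satisfies*

$$L\ge\frac1{32\varepsilon}\cdot\frac{\|M_n\|^2}{\sum_j\|d_j\|^2}.$$

Proof: Put $R=16\varepsilon$. We claim that $F(x)-F(0)\ge R/4$ when $\|x\|=R$. Under the first condition this is clear. Under the second, $\langle\nabla F(rx),x\rangle$ is at least $R-\varepsilon/r\ge R/2$ for $1/8\le r\le1$, and at least $-R$ for smaller $r$. Integration proves the claim.

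With $c=R/\|M_n\|$ the martingale $cM_j$ stays in the ball and ends on its boundary. The linear terms of the increments of $F$ have zero mean, so

$$\frac R4\le EF(cM_n)-F(0)\le\frac L2\,c^2\sum_j\|d_j\|^2 .$$

This is the required inequality.

**Theorem 3.** *The space $X_n$ has a norming mapping with constant $C\Lambda^5$, where $C$ is absolute. Hence for every convex 1-Lipschitz $f$ on $X_n$ and every $\varepsilon>0$, the mapping $\partial_\varepsilon f$ has a selection with Lipschitz constant $C(1+\log n)^5/\varepsilon$. Every ε-smoothing of the norm of $X_n$ has constant at least $n/(64\varepsilon)$.*

Proof: Let $p_k(x)=\max\{|x(E)|:e(E)\le k\}$. By Lemmas 3 and 4, conditions (5) hold on $D_k$ with $\alpha=45^2\Lambda k^{2\delta}$ and $\beta=19\Lambda^2k$. The set $\pi D_k$ contains $0$ and all $1_E$ with $e(E)\le k$. So the mapping given by Lemma 2 satisfies

$$\langle g(x)-g(-x),x\rangle\ge p_k(x)-2\beta .$$

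Lemma 1 gives a cocoercive mapping $J_k$ with constant $32\alpha\beta=C_1\Lambda^3k^{2\gamma}$ such that $J_k(0)=0$ and $\langle J_k(x),x\rangle\ge p_k(x)^2$.

Every element of $E$ is an end or an ancestor of an end, so $E$ has at most $n\,e(E)$ elements. If $e(E)\ge n^{2\Lambda}$, then

$$|x(E)|\le(n\,e(E))^{1/2}|x|\le e(E)^\gamma|x| .$$

Such sets may therefore be omitted in (8). Put

$$J(x)=x+4\sum_kk^{-2\gamma}J_k(x),$$

where $k$ runs over the powers of two below $2n^{2\Lambda}$. There are at most $3\Lambda^2$ of them. For each remaining set $E$, one of them satisfies $e(E)\le k<2e(E)$, whence $\langle J(x),x\rangle\ge\|x\|^2$. The identity is cocoercive with constant $1$, because $\|h\|_*\le|h|$. Thus $J$ is norming with constant $1+12C_1\Lambda^5$, and Theorem 1 gives the selections.

Finally, $\|d_j\|=\sqrt2$. The set $P$ of prefixes of the random word has $e(P)=1$ and $M_n(P)=n$, so $\|M_n\|\ge n$. Lemma 5 gives the last assertion.

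## 4. WEIGHTED SUMS OF NORMS

In Theorem 3 the constant of the selections still grows with $n$, although more slowly than any power of the constant of smoothing. We remove this growth by interpolating with the Euclidean norm. The construction is the $K$-method of real interpolation [18], with the step chosen equal to the constant which is to be removed.

**Theorem 4.** *For every $\rho>1$ there is a separable reflexive Banach space $X$ with the following properties.*

*(i) $X$ has a norming mapping with constant $\rho$. Hence for every convex $G$-Lipschitz function $f$ on $X$ and every $\varepsilon>0$ there is a monotone selection $u(x)\in\partial_\varepsilon f(x)$ such that*

$$\|u(x)-u(x')\|_*\le\rho\,\frac{G^2}{4\varepsilon}\,\|x-x'\|\quad\text{for all }x,x'\in X .$$

*(ii) For no $\varepsilon>0$ does the norm of $X$ have an ε-smoothing. In particular, no Lipschitz selection of $\partial_\varepsilon\|\cdot\|$ is a gradient.*

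*(iii) $X$ has no equivalent 2-smooth norm.*

Proof: Fix $n$. Let $J$ be the norming mapping of $X_n$, and put $\kappa=\max(C\Lambda^5,2\rho)$. For $j\in\mathbb Z$ let $t_j=\kappa^j/n$ and define a norm on $\mathbb R^T$ by

$$K_j(x)^2=\min_{a+b=x}\big(|a|^2+t_j\|b\|^2\big).$$

Its dual norm is given by $K_j^*(u)^2=|u|^2+\|u\|_*^2/t_j$. Put

$$Z_n(x)^2=\sum_{j\in\mathbb Z}\rho^{-j}K_j(x)^2 .\tag{16}$$

The series converges because $K_j(x)^2\le\min(|x|^2,t_j\|x\|^2)$ and $1<\rho<\kappa$. The norm $Z_n$ is invariant under the automorphisms of the tree.

We first construct a norming mapping for $Z_n$. The mapping $b\mapsto b+t_jJ(b)$ is continuous and strongly monotone. So each $x$ has a unique decomposition $x=a+b$ with $a=t_jJ(b)$. Put $g_j(x)=a$. Then $g_j(0)=0$ and

$$\langle g_j(x),x\rangle=|a|^2+t_j\langle J(b),b\rangle\ge K_j(x)^2 .\tag{17}$$

Let $\Delta$ denote the difference of values at two points. We have

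$$\langle\Delta g_j,\Delta x\rangle=|\Delta a|^2+t_j\langle\Delta J,\Delta b\rangle\ge|\Delta a|^2+\frac{\|\Delta a\|_*^2}{\kappa t_j}=K_{j+1}^*(\Delta g_j)^2 .\tag{18}$$

Thus the factor $\kappa$ has become a shift of the index by one, and in (16) such a shift costs only the factor $\rho$.

Put $g=\sum_j\rho^{-j}g_j$. By (18) we have $K_{j+1}^*(g_j(x))\le K_{j+1}(x)$. Hence $\sum_j\rho^{-j}|\langle g_j(x),v\rangle|\le\rho Z_n(x)Z_n(v)$ for every $v$, and the series converges. Again by (18) and Cauchy's inequality,

$$|\langle\Delta g,v\rangle|\le\sum_j\rho^{-j}K_{j+1}^*(\Delta g_j)\,K_{j+1}(v)\le\langle\Delta g,\Delta x\rangle^{1/2}\,\rho^{1/2}Z_n(v).$$

Together with (17) this shows that $g$ is norming for $Z_n$ with constant $\rho$.

Next we estimate the martingale in the new norm. The path $P$ satisfies $|1_P|^2=n$ and $\|1_P\|_*\le1$, so $K_0^*(1_P)^2\le2n$. As $M_n(P)=n$,

$$Z_n(M_n)^2\ge K_0(M_n)^2\ge n/2 .$$

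Let $\nu_n=\lfloor\log n/\log\kappa\rfloor$. Splitting the series at $j=\nu_n$ and using $\kappa\ge2\rho$, we get

$$Z_n(d_i)^2\le2\sum_j\rho^{-j}\min(1,\kappa^j/n)\le2\Big(2+\frac1{\rho-1}\Big)\rho^{-\nu_n}.$$

Therefore, with $c_\rho>0$ depending only on $\rho$,

$$Z_n(M_n)^2\ge c_\rho\,\rho^{\nu_n}\,n\,\max_iZ_n(d_i)^2 .\tag{19}$$

Since $\log\kappa=O(\log\log n)$, we have $\nu_n\to\infty$.

Let $X$ be the $\ell_2$-sum over $n\ge2$ of the finite-dimensional spaces with norms $Z_n$. It is separable and reflexive. Applying the mappings $g$ in each summand gives a norming mapping with constant $\rho$, and Theorem 1 gives (i).

An ε-smoothing of the norm of $X$ restricts to an ε-smoothing of each $Z_n$ with the same constant. By Lemma 5 and (19) this constant is at least $c_\rho\rho^{\nu_n}/(32\varepsilon)$ for every $n$, which is impossible. This proves (ii).

Finally, inequality (3) gives $E\|M_n\|^2\le C\sum_iE\|d_i\|^2$ by induction. For a norm equivalent to that of $X$ this contradicts (19). The theorem is proved.

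## 5. STOCHASTIC PROGRAMMING

Let $B_*$ be the unit ball of $X^*$. Consider the problem

$$\min_{u\in B_*}\Phi(u),\qquad\Phi(u)=E\,\ell(u,\xi),\tag{20}$$

where $\ell$ is convex and $G$-Lipschitz in $u\in B_*$ and integrable in $\xi$. The distribution of $\xi$ is known only through independent samples $\xi_1,\dots,\xi_N$.

There are two usual ways to reach an error of order $N^{-1/2}$ independently of the dimension. The first adds a strongly convex function to the sample average, and uses the stability argument of O. Bousquet and A. Elisseeff [19] in the form given in [20]. The second averages the iterates of an online method. Such a method chooses $u_j\in B_*$ knowing only the convex $G$-Lipschitz functions $\ell_1,\dots,\ell_{j-1}$. It is judged by the worst-case expectation of the regret

$$\sum_{j=1}^N\ell_j(u_j)-\min_{u\in B_*}\sum_{j=1}^N\ell_j(u).$$

By [8] the two ways need essentially the same geometry. The selections constructed above show that problem (20) needs less. Our statement concerns the number of samples, not the cost of computation. Oracle complexity, in the case where the feasible set and the Lipschitz condition are given by different norms, is studied in [21].

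**Theorem 5.** *(i) Let $X$ be separable and reflexive, with a norming mapping with constant $\kappa$. Then there is an estimate $\hat u\in B_*$ based on $N$ samples such that, in every problem (20),*

$$E\,\Phi(\hat u)-\min_{B_*}\Phi\le G\,(2\kappa/N)^{1/2}.$$

*(ii) For $X=X_N$ this bound is $O(G(1+\log N)^{5/2}N^{-1/2})$, while every online method has regret at least $GN/\sqrt2$ in $N$ rounds.*

*(iii) For the space of Theorem 4 the bound is $G(2\rho/N)^{1/2}$ for all $N$, while the least possible regret divided by $N^{1/2}$ tends to infinity.*

Proof: Let $\Phi_N$ be the sample average. Let $f$ be the 1-Lipschitz function (1) built from $\Phi_N$ and $U=B_*$. Take $\hat u=u(0)$, where $u$ is the selection of Theorem 1. Then

$$\Phi_N(\hat u)\le\min_{B_*}\Phi_N+\varepsilon .$$

By (4), $\hat u=J(v)/(4\varepsilon)$ for some $v$ such that

$$\Phi_N(u)-\Phi_N(\hat u)\ge\langle\hat u-u,v\rangle\quad\text{for all }u\in B_* .\tag{21}$$

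These relations determine $\hat u$, and (21) may be checked on a countable dense set. Hence $\hat u$ is measurable for the completed law of the sample.

Replace one sample point, and denote the new objects by primes. The function $\Phi_N-\Phi'_N$ is $2G/N$-Lipschitz. Adding the two inequalities (21) gives

$$\frac{4\varepsilon}{\kappa}\|\hat u-\hat u'\|_*^2\le\langle\hat u-\hat u',v-v'\rangle\le\frac{2G}{N}\|\hat u-\hat u'\|_* .$$

If $\xi_i$ is replaced by an independent copy, then $E\,\ell(\hat u',\xi_i)=E\,\Phi(\hat u)$. Averaging over $i$, we obtain

$$E\,\Phi(\hat u)\le E\,\Phi_N(\hat u)+\frac{\kappa G^2}{2\varepsilon N}\le\min_{B_*}\Phi+\varepsilon+\frac{\kappa G^2}{2\varepsilon N}.$$

The choice $\varepsilon=G(\kappa/(2N))^{1/2}$ proves (i). Theorems 3 and 4 then give the upper bounds in (ii) and (iii).

For the lower bounds take the martingale of Section 3 with $n=N$, and put

$$\ell_j(u)=-G\,\langle u,d_j\rangle\big/\max_i\|d_i\| .$$

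Every online method, randomized or not, has expected total loss zero. The best fixed point has total loss $-G\|M_N\|/\max_i\|d_i\|$. In $X_N$ this gives regret at least $GN/\sqrt2$. In the space of Theorem 4 it gives, by (19), regret at least $G(c_\rho\rho^{\nu_N}N)^{1/2}$. This completes the proof.

## REFERENCES

[1] Nurminski, E.A., *On ε-Differential Mappings and Their Applications in Nondifferentiable Optimization*, WP-78-58, International Institute for Applied Systems Analysis, Laxenburg, Austria, 1978.

[2] Hiriart-Urruty, J.-B., Lipschitz r-Continuity of the Approximate Subdifferential of a Convex Function, *Math. Scand.*, 47 (1980), 123-134.

[3] Nurminski, E., and S. Uryasev, *Yet Another Convex Sets Subtraction with Application in Nondifferentiable Optimization*, arXiv:1801.06946, 2018.

[4] Przesławski, K., and D. Yost, Continuity Properties of Selectors and Michael's Theorem, *Michigan Math. J.*, 36 (1989), 113-134.

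[5] Moreau, J.-J., Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France*, 93 (1965), 273-299.

[6] Nesterov, Yu., Smooth Minimization of Non-Smooth Functions, *Mathematical Programming*, 103 (2005), 127-152.

[7] Pisier, G., Martingales with Values in Uniformly Convex Spaces, *Israel J. Math.*, 20 (1975), 326-350.

[8] Srebro, N., K. Sridharan, and A. Tewari, On the Universality of Online Mirror Descent, *Advances in Neural Information Processing Systems*, 24 (2011).

[9] Lindenstrauss, J., and L. Tzafriri, *Classical Banach Spaces II*, Springer, Berlin, 1979.

[10] Pisier, G., *Martingales in Banach Spaces*, Cambridge University Press, 2016.

[11] James, R.C., Nonreflexive Spaces of Type 2, *Israel J. Math.*, 30 (1978), 1-13.

[12] Pisier, G., and Q. Xu, Random Series in the Real Interpolation Spaces Between the Spaces $v_p$, *Lecture Notes in Mathematics*, 1267, Springer, Berlin, 1987, 185-209.

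[13] Dagan, Y., and V. Feldman, PAC Learning with Stable and Private Predictions, *Proceedings of the 33rd Conference on Learning Theory*, 2020.

[14] Browder, F.E., Existence and Approximation of Solutions of Nonlinear Variational Inequalities, *Proc. Nat. Acad. Sci. USA*, 56 (1966), 1080-1086.

[15] Rockafellar, R.T., On the Maximality of Sums of Nonlinear Monotone Operators,*Trans. Amer. Math. Soc.*, 149 (1970), 75-88.

[16] Debrunner, H., and P. Flor, Ein Erweiterungssatz für monotone Mengen, *Arch. Math.*, 15 (1964), 445-447.

[17] James, R.C., A Separable Somewhat Reflexive Banach Space with Nonseparable Dual, *Bull. Amer. Math. Soc.*, 80 (1974), 738-743.

[18] Bergh, J., and J. Löfström, *Interpolation Spaces*, Springer, Berlin, 1976.

[19] Bousquet, O., and A. Elisseeff, Stability and Generalization, *J. Machine Learning Research*, 2 (2002), 499-526.

[20] Shalev-Shwartz, S., O. Shamir, N. Srebro, and K. Sridharan, Learnability, Stability and Uniform Convergence, *J. Machine Learning Research*, 11 (2010), 2635-2670.

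[21] Bullins, B., C. Guzmán, D. Martínez-Rubio, and M. Molina, *The First-Order Oracle Complexity of Lipschitz Convex Optimization in Nondual Settings*, arXiv:2609.20687, 2026.
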